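\documentclass[preprint,3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{myTheo}{Theorem}[section]
\newtheorem{myLem}{Lemma}
\newtheorem{myCor}{Corollary}[section]
\newtheorem{myAss}{A}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Vt}{\hat V_t^{-1/2}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Conjugate-Gradient-like\\
Adaptive Moment Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
CG-like-Adam is an optimizer for deep learning that feeds a damped conjugate gradient
direction into bias-corrected moment estimates. Tian, Xu, Zhang and Li derived its
non-convex convergence bound from an auxiliary sequence of iterates and eleven lemmas.
We prove the same bound directly. The descent inequality at the current iterate, applied
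to both the next and the previous iterate, shows that the decrease of the objective obeys
the momentum recursion up to error terms. Summing this scalar recursion gives the theorem.
The hypotheses are weaker than those of the original proof. In particular, the momentum
coefficients may vary arbitrarily below a constant smaller than one.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Deep neural networks are usually trained by stochastic gradient methods with momentum and
a separate stepsize for each coordinate. Adam \cite{adam} is the best known of them. Reddi
et al.\ \cite{reddi} showed that it can fail to converge, and repaired it by keeping the
running maximum of the second-order moment estimate. Chen et al.\ \cite{chen} analyzed the
repaired method, AMSGrad, and its relatives for non-convex objectives.

Nonlinear conjugate gradient methods \cite{fr} use past information differently, by
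combining the gradient with the previous search direction. Kobayashi and Iiduka \cite{coba}
put a damped direction of this kind into the first-order moment estimate. Tian et al.\
\cite{tian} put it into both moment estimates, corrected both for bias, and called the
result CG-like-Adam. Their main theorem \cite[Th.~3.1]{tian} bounds the accumulated
weighted squared gradient. That theorem is the subject of this paper.

Two treatments of momentum are common in the non-convex setting. The first evaluates the
objective at extrapolated points $z_t=x_t+\eta_t(x_t-x_{t-1})$. It is used in
\cite{chen,tian}, and it becomes long when bias correction makes $\eta_t$ vary. The second
follows the inner product of the gradient with the momentum. Zou et al.\ \cite{zou},
D\'efossez et al.\ \cite{defossez} and He et al.\ \cite{he} expand this product over past
iterations, while Alacaoglu et al.\ \cite{alacaoglu} telescope it. The last of these is the
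simplest proof we know for AMSGrad. These four results do not include the theorem of
\cite{tian}, and we know of no other proof of it.

We follow the decrease $f(x_t)-f(x_{t+1})$ itself, whose sum is bounded from the outset.
The closest precedents concern the heavy-ball method. Ghadimi et al.\ \cite{ghadimi} use
convexity to bound the momentum term by the previous change of the objective, and Zhang et
al.\ \cite{zhang} bound differences of successive objective values in a non-convex
analysis. Section~\ref{sec:compare} identifies the estimates that we take from earlier work.

Our contributions are the following.

(i) We prove the main theorem of \cite{tian} from one recursion for the decrease of the
objective and one convexity estimate for the squared steps. Bias correction enters only as
a scalar between $1$ and $1/(1-\beta)$. The two convergence results that \cite{tian}
deduces from the theorem follow as well.

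(ii) We weaken the hypotheses. The momentum coefficients need no monotonicity and no
condition on their ratios. The original proof uses both bounded conjugate coefficients and
non-increasing effective stepsizes, and we show that either one suffices.

(iii) The statement printed in \cite{tian} does not carry all the hypotheses of its proof.
Two examples show that the ones we retain cannot simply be deleted.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product on
$\mathbb R^d$, and set $[d]=\{1,\dots,d\}$ and $\mathcal T=\{1,\dots,T\}$. Coordinate $k$
of $x_t$ is $x_{t,k}$. Powers, maxima and addition of a scalar act on vectors coordinate by
coordinate, and $0^0=1$. Inequalities between random variables hold almost surely.

\subsection{Stochastic Optimization and the Descent Inequality}

The task is to minimize a differentiable, possibly non-convex function $f$, given a noisy
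gradient $g_t$ at each iterate $x_t$. The algorithm makes no projection, so we take the
domain $\mathcal X$ to be $\mathbb R^d$, or any convex set containing all the iterates. If
$\nabla f$ is $L$-Lipschitz on $\mathcal X$, integration along a segment gives the
\emph{descent inequality}
\begin{equation}\label{eq:descent}
 f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}+\frac L2\|x'-x\|^2,\qquad x,x'\in\mathcal X .
\end{equation}
This is our only use of smoothness.

\subsection{Conjugate Coefficients}

In the sign convention of \cite{tian}, a conjugate gradient direction is
$g_t-\gamma_td_{t-1}$, where $d_{t-1}$ is the previous direction. Five classical formulas
for $\gamma_t$ are considered there, among them the Fletcher--Reeves formula
$\gamma_t=\|g_t\|^2/\|g_{t-1}\|^2$. We allow $\gamma_t$ to be any real-valued measurable
function of $g_1,\dots,g_t$.

\section{CG-like-Adam}

\subsection{The Algorithm}

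Alg.~\ref{alg} is the method of \cite{tian}, with the stabilizing constant $\epsilon$
included in $\hat v_t$. The starting point and the sequences $\alpha_t$ and $\beta_{1t}$
are deterministic. The numbers $\alpha_t\hat v_{t,k}^{-1/2}$ are called the
\emph{effective stepsizes}.

\begin{algorithm}[ht]
\caption{CG-like-Adam \cite{tian}}\label{alg}
\begin{algorithmic}
\STATE Input: $x_1\in\mathcal X$, $\alpha_t>0$, $\beta_{1t}\in[0,1)$, $\beta_2\in(0,1)$,
 $a\ge\frac12$, $\epsilon\ge0$.
\STATE Set $\gamma_1=0$ and $d_0=m_0=v_0=\hat v_0=0$.
\FOR{$t=1,2,\dots$}
 \STATE $d_t=g_t-\gamma_tt^{-a}d_{t-1}$
 \STATE $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})d_t$,\quad $\hat m_t=m_t/(1-\beta_{11}^t)$
 \STATE $v_t=\beta_2v_{t-1}+(1-\beta_2)d_t^2$,\quad
  $\hat v_t=\max\{\hat v_{t-1},\ v_t/(1-\beta_2^t)+\epsilon\}$
 \STATE $x_{t+1}=x_t-\alpha_t\Vt\hat m_t$, where $\hat V_t=\operatorname{diag}(\hat v_t)$
\ENDFOR
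\end{algorithmic}
\end{algorithm}

The algorithm in \cite{tian} has $\epsilon>0$, which makes
\[
 \nu:=\E\sum_{k=1}^d\hat v_{1,k}^{-1/2}
\]
finite. The analysis there sets $\epsilon=0$ and has $\nu$ among its constants. To cover
both versions, we admit $\epsilon=0$ whenever $\nu<\infty$. For example, $\nu\le d/c$ if
$|g_{1,k}|\ge c>0$ for all $k$.

\subsection{Assumptions and Convergence Analysis}

We use the four assumptions of \cite{tian}. The third is stated in a conditional form,
which independent centered noise satisfies.

\begin{myAss}\label{a1}
The gradient of $f$ exists and is $L$-Lipschitz on $\mathcal X$.
\end{myAss}
\begin{myAss}\label{a2}
The initial gap $\Delta:=f(x_1)-\inf_{\mathcal X}f$ is finite.
\end{myAss}
\begin{myAss}\label{a3}
The noise $\zeta_t:=g_t-\nabla f(x_t)$ satisfies $\E[\zeta_t\mid g_1,\dots,g_{t-1}]=0$.
\end{myAss}
\begin{myAss}\label{a4}
Both $\|\nabla f(x_t)\|$ and $\|g_t\|$ are at most a constant $H>0$ for all $t$.
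\end{myAss}

\begin{myTheo}\label{th:main}
Let A\ref{a1}--A\ref{a4} hold. Let $\beta<1$ and $G$ be constants with
$\beta_{1t}\le\beta$ and $\|\alpha_t\Vt\hat m_t\|\le G$ for all $t$. Assume at least one of
the following:
\begin{enumerate}
\item[(a)] $|\gamma_t|\le\bar\gamma$ for all $t$, where $\bar\gamma$ is a constant;
\item[(b)] the effective stepsizes are non-increasing in $t$, as they are whenever
$\alpha_t$ is non-increasing.
\end{enumerate}
Put $\xi_t=(1-\beta_{11}^t)-\beta_{1t}(1-\beta_{11}^{t-1})$ and
$\mu_t=\alpha_t(1-\beta_{1t})/\xi_t$. Then there are constants $C_1,\dots,C_4$ such that,
for every $T\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
 \E\sum_{t=1}^T\ip{\nabla f(x_t)}{\alpha_t\Vt\nabla f(x_t)}
 \le{}& C_1\,\E\sum_{t=2}^T\sum_{k=1}^d
   \left|\mu_t\hat v_{t,k}^{-1/2}-\mu_{t-1}\hat v_{t-1,k}^{-1/2}\right|\\
 &+C_2\,\E\sum_{t=1}^{T-1}\left\|\alpha_t\Vt d_t\right\|^2
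  +C_3+C_4\,\E\sum_{t=1}^T\frac{\alpha_t|\gamma_t|}{t^a}.
\end{aligned}
\end{equation}
In case (b) one can take $C_1=0$.
\end{myTheo}

\begin{proof}
See Appendix B.
\end{proof}

Eq.~\eqref{eq:main} is the inequality of \cite[Th.~3.1]{tian}. Since $\gamma_t$ may be
random, the last sum carries an expectation, as it does at the end of the original proof.

Every case treated by that proof is covered. Its Lemmas 1 and 2 take $\beta_{1t}$
non-increasing, so $\beta=\beta_{11}$ will do. Its Lemma 3 assumes (a), and the proof of its
Lemma 7 uses (b). The printed statement omits (a) and (b), and has
$\beta_{1t}\le\beta_{1(t+1)}$, apparently a misprint. Th.~\ref{th:main} also covers such
non-decreasing sequences unless they tend to $1$, in which case Eq.~\eqref{eq:main} can
fail (Section~\ref{sec:examples}). Finally, \cite{tian} requires
$\beta_{1(t+1)}-h(t)\beta_{1t}$ to keep one sign, where
$h(t)=(1-\beta_{11}^{t-1})(1-\beta_{11}^{t+1})/(1-\beta_{11}^t)^2$. We do not need this.

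The next two statements recover Th.~3.2 and Corollary 3.1 of \cite{tian}.

\begin{myTheo}\label{th:rate}
In the setting of Th.~\ref{th:main}, let $\tau_t$ be the infimum of
$\alpha_t\hat v_{t,k}^{-1/2}$ over $k\in[d]$ and all possible $g_1,\dots,g_t$. Let $S_1,S_2$
be positive functions such that the right side of Eq.~\eqref{eq:main} is $O(S_1(T))$ and
$\sum_{t=1}^T\tau_t=\Omega(S_2(T))$. Then
\[
 \min_{t\in\mathcal T}\E\|\nabla f(x_t)\|^2=O\!\left(\frac{S_1(T)}{S_2(T)}\right).
\]
\end{myTheo}

\begin{proof}
See Appendix C.
\end{proof}

\begin{myCor}\label{cor}
Let A\ref{a1}--A\ref{a4} hold. Suppose $\beta_{1t}\le\beta<1$, $|\gamma_t|\le\bar\gamma$ and
$\alpha_t=\alpha/t^b$ for all $t$, with $b\in[\frac12,1)$. Then there are constants
$Q_1,Q_2,Q_3$ such that, for every $T\ge1$,
\[
 \min_{t\in\mathcal T}\E\|\nabla f(x_t)\|^2\le\frac{Q_1}{T^{1-b}}\,(Q_2\ln T+Q_3).
\]
\end{myCor}

\begin{proof}
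See Appendix D.
\end{proof}

\section{Comparisons and Examples}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The mechanism is easiest to see for an iteration $x_{t+1}=x_t-u_t$. Use
Eq.~\eqref{eq:descent} at the single base point $x_t$, once with $x'=x_{t+1}$ and once with
$x'=x_{t-1}$. For the decrease $D_t=f(x_t)-f(x_{t+1})$ this gives
\begin{equation}\label{eq:idea}
 D_t-\beta_{1t}D_{t-1}\ge\ip{\nabla f(x_t)}{u_t-\beta_{1t}u_{t-1}}
 -\frac L2\left(\|u_t\|^2+\|u_{t-1}\|^2\right).
\end{equation}
The combination $u_t-\beta_{1t}u_{t-1}$ removes the old momentum, up to the change of the
stepsize. What remains is the new direction, paired with the gradient at the very point
where it was sampled.

The proof in \cite{tian} obtains this cancellation from the extrapolated points $z_t$. It
splits the change of $f(z_t)$ into six sums. Two of them involve $\eta_{t+1}-\eta_t$ and
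lead to the condition on $h(t)$. Another requires a return from $\nabla f(z_t)$ to
$\nabla f(x_t)$, which is handled by expanding the momentum into quadruple sums. None of
these steps occurs here.

The inner-product proofs \cite{zou,defossez,he,alacaoglu} also avoid $z_t$, but they have
two stages. They estimate the product of gradient and momentum by comparing gradients at
different iterates, and they link this product to $f$ by a separate descent step.
Telescoping as in \cite{alacaoglu} also leaves a terminal inner product to bound.
Eq.~\eqref{eq:idea} does the work of both stages. It compares no two gradients and leaves
no terminal inner product. We also need no relation between $\beta$ and $\beta_2$, such as
the condition $\beta^2<\beta_2$ of \cite{zou,alacaoglu}.

The other ingredients are known. Replacing the current stepsize by the previous one to
center the noise is done in \cite{chen,tian,alacaoglu}. Iterating a scalar recursion under
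the sole condition $\beta_{1t}\le\beta$, and discarding its older favorable terms, follows
\cite{zou,he}. Treating bias correction as a bounded factor in the stepsize comes from
\cite{zou}. Lemma~\ref{lem}(i) below is standard, and Lemma~\ref{lem}(ii) is an explicit
form of \cite[Lemma~3]{tian}. Everything we use is proved below.

\subsection{Two Examples on the Hypotheses}\label{sec:examples}

In both examples $d=a=1$, there is no noise, and $\beta_2$ and $\epsilon$ are arbitrary.
The objective is $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-\frac12$ otherwise, so
A\ref{a1}--A\ref{a4} hold. Both satisfy the printed conditions
$h(t)\beta_{1t}\le\beta_{1t}\le\beta_{1(t+1)}$ of \cite{tian}, and both have
$\mu_t=\alpha_t$. The proofs in the appendices do not depend on them.

\textbf{Momentum coefficients tending to one.}
Take the Fletcher--Reeves formula, $x_1=1$, $\alpha_t=2\sqrt{(1+\epsilon)/t}$,
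$\beta_{11}=0$, and $\beta_{1t}=1-4^{-t}$ for $t\ge2$. Then $m_1=1$ and $x_2=-1$. As long as
$x_2,\dots,x_t\le-1$, we have $\gamma_t=1$, $|d_t|\le2$, $|m_t|\le2$ and
$|m_t-m_{t-1}|\le4^{1-t}$. Hence $m_t\ge\frac23$ and $x_{t+1}\le-1$. By induction
$|f'(x_t)|=1$ for all $t$. The effective stepsize decreases and lies in
$[t^{-1/2},2t^{-1/2}]$, so (a) and (b) hold and $G=4$ is admissible. The left side of
Eq.~\eqref{eq:main} is at least $\sqrt T$, whereas the right side is $O(\ln T)$.

\textbf{Neither (a) nor (b).}
Here $\gamma_t$ is a prescribed sequence, not one of the five classical formulas. Take
$\beta_{1t}=\frac12$. The run is deterministic, so we may specify
$A_t=\alpha_t\hat v_t^{-1/2}$ in place of $\alpha_t$. Let $x_1=3$ and $A_1=1$, so that
$x_2=2$. Divide the indices $t\ge2$ into consecutive blocks of lengths $1+2^n$,
$n=1,2,\dots$. At the first index of block $n$, put $A_t=8^{-n}$ and
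$\gamma_t=t(1+2^{n+3})$. At its other indices, put $A_t=2^{-n}$ and $\gamma_t=0$.

While the iterates stay above $1$, we have $g_t=1$. Thus $d_t=-2^{n+3}$ at the first index
of block $n$, and $d_t=1$ at the others. Now $\hat m_t$ is an average of $d_1,\dots,d_t$ in
which $d_{t-1}$ has weight at least $\frac14$. So $-2^{n+3}\le\hat m_t\le1$ in the block,
and $\hat m_t\le1-2^{n+1}$ at its second index. The first step of the block lowers $x$ by at
most $\frac18$, the second raises it by at least $\frac32$, and the rest together lower it
by at most $1$. Therefore the iterates do stay above $1$, and $G=8$ is admissible. Block
$n$ adds at least $1$ to the left side of Eq.~\eqref{eq:main}. Since
$\hat v_t\le4^{n+3}+\epsilon$ in that block, it adds only $O(2^{-n})$ to each sum on the
right.

\section{Conclusion}

The convergence theorem for CG-like-Adam follows from applying the descent inequality
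forwards and backwards at each iterate. Time-varying momentum and bias correction then need
no separate analysis, and the conjugate gradient correction is an additive error. The
constants are explicit, but we have not optimized their dependence on $1/(1-\beta)$. The
rate in Corollary~\ref{cor} assumes bounded conjugate coefficients, as its original proof
does. Clipping $\gamma_t$ enforces this, and we do not address when the classical formulas
satisfy it without clipping.

\appendix

\section{Proof of an Elementary Lemma}

Throughout the appendices,
\[
 \nabla_t=\nabla f(x_t),\qquad \kappa=\frac1{1-\beta},\qquad
 K=\sqrt{\frac d{1-\beta_2}},\qquad \omega_t=\frac{\alpha_t|\gamma_t|}{t^a}.
\]
Note that $m_t$ is a convex combination of $0,d_1,\dots,d_t$.

\begin{myLem}\label{lem}
(i) For $s\le t$ we have $\|\Vt d_s\|\le K$. In particular,
$\|\alpha_t\Vt(d_t-g_t)\|\le K\omega_t$.

(ii) Under A\ref{a4} and (a), both $\|d_t\|$ and $\|m_t\|$ are at most
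$\bar H:=H\sum_{j\ge0}\bar\gamma^j/(j!)^a<\infty$.
\end{myLem}

\begin{proof}
Part (i) follows from $\hat v_t\ge v_s\ge(1-\beta_2)d_s^2$. For (ii), iterate
$\|d_t\|\le H+\bar\gamma t^{-a}\|d_{t-1}\|$ and use $t(t-1)\cdots(t-j+1)\ge j!$ for $j\le t$.
The series converges by the ratio test, and the bound passes to $m_t$ by convexity.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\begin{proof}
Let $\lambda_t=\mu_t$ in case (a) and $\lambda_t=\alpha_t$ in case (b), and put
\[
 B_t=\lambda_t\Vt,\qquad u_t=B_tm_t,\qquad
 \rho_t=\frac{\alpha_t}{\lambda_t(1-\beta_{11}^t)} .
\]
The number $\rho_t$ is deterministic. Since
$(1-\beta_{1t})(1-\beta_{11}^t)\le\xi_t\le1-\beta_{11}^t$, in both cases
\[
 x_{t+1}=x_t-\rho_tu_t,\qquad 1\le\rho_t\le\kappa,\qquad
 \lambda_t\le\kappa\alpha_t,\qquad \|u_t\|\le G .
\]
Set $B_0=0$, $u_0=0$, $x_0=x_1$ and $\rho_0=1$. The momentum update reads
\begin{equation}\label{eq:u}
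 u_t-\beta_{1t}u_{t-1}=(1-\beta_{1t})B_td_t+r_t,\qquad
 r_t:=\beta_{1t}(B_t-B_{t-1})m_{t-1}.
\end{equation}
Let $b_{t,k}$ be the diagonal entries of $B_t$ and let $\delta_t=\sum_k|b_{t,k}-b_{t-1,k}|$.
As $\lambda_1=\alpha_1$, we have $\E\delta_1=\alpha_1\nu$. We may assume $\E\omega_t<\infty$
for $t\le T$, since otherwise there is nothing to prove. All expectations below are then
finite, because $B_t$ is integrable and $u_t$, $B_td_t$, $r_t$ and $f(x_t)$ are bounded for
each $t$.

\medskip\noindent
\textbf{Step 1: the decrease of $f$.}
Let $y_t=\E[f(x_t)-f(x_{t+1})]/\rho_t$, so that $y_0=0$. Eq.~\eqref{eq:descent} at $x=x_t$,
with $x'=x_{t+1}$ and with $x'=x_{t-1}$, gives
\begin{equation}\label{eq:two}
 y_t\ge\E\left[\ip{\nabla_t}{u_t}-\frac{L\kappa}2\|u_t\|^2\right],\qquad
 y_{t-1}\le\E\left[\ip{\nabla_t}{u_{t-1}}+\frac{L\kappa}2\|u_{t-1}\|^2\right].
\end{equation}
Subtract $\beta_{1t}$ times the second inequality from the first, insert Eq.~\eqref{eq:u},
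and split
\[
 B_td_t=B_t\nabla_t+B_{t-1}\zeta_t+(B_t-B_{t-1})\zeta_t+B_t(d_t-g_t).
\]
Paired with $\nabla_t$, the first term has mean
$q_t:=\E\ip{\nabla_t}{B_t\nabla_t}\ge0$, and the second has mean zero by A\ref{a3}. The last
two contribute at most $2H^2\delta_t$ and $\kappa HK\omega_t$ in absolute value, by
A\ref{a4} and Lemma~\ref{lem}(i). Therefore
\begin{equation}\label{eq:rec}
 y_t\ge\beta_{1t}y_{t-1}+\frac{q_t}{\kappa}-e_t,
\end{equation}
where
\[
 e_t=\E\left[\frac{L\kappa}2\left(\|u_t\|^2+\|u_{t-1}\|^2\right)
 +H\|r_t\|+2H^2\delta_t+\kappa HK\omega_t\right].
\]
Because $q_t,e_t\ge0$ and $0\le\beta_{1t}\le\beta$, induction yields
$y_t\ge q_t/\kappa-\sum_{s=1}^t\beta^{t-s}e_s$. Multiply by $\kappa\rho_t$ and sum over $t$.
The sum of $\rho_ty_t$ telescopes to at most $\Delta$, and $\rho_t\lambda_t\ge\alpha_t$.
Hence the left side $\Sigma$ of Eq.~\eqref{eq:main} satisfies
\begin{equation}\label{eq:sum}
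 \Sigma\le\sum_{t=1}^T\rho_tq_t\le\kappa\Delta+\kappa^3\sum_{t=1}^Te_t .
\end{equation}

\medskip\noindent
\textbf{Step 2: the squared steps.}
By Eq.~\eqref{eq:u} and convexity of $\|\cdot\|^2$,
\[
 \|u_t\|^2-2G\|r_t\|\le\|u_t-r_t\|^2\le\beta\|u_{t-1}\|^2+\|B_td_t\|^2 .
\]
Summing over $t<T$ and adding $\|u_T\|^2\le G^2$ gives
\[
 \sum_{t=1}^T\|u_t\|^2\le\kappa G^2
 +\kappa\sum_{t=1}^{T-1}\left(\|B_td_t\|^2+2G\|r_t\|\right).
\]
Put $C_0=\kappa\Delta+L\kappa^5G^2$, $C_2=L\kappa^7$ and $M=H\kappa^3+2LG\kappa^5$. Then
Eq.~\eqref{eq:sum} becomes
\begin{equation}\label{eq:almost}
 \Sigma\le C_0+C_2\,\E\sum_{t=1}^{T-1}\left\|\alpha_t\Vt d_t\right\|^2
 +\E\sum_{t=1}^T\left(M\|r_t\|+2H^2\kappa^3\delta_t+HK\kappa^4\omega_t\right).
\end{equation}

\medskip\noindent
\textbf{Step 3: the remainder $r_t$.}
Either of the two cases alone covers the setting of the proof in \cite{tian}.

\emph{Case (a).} Lemma~\ref{lem}(ii) gives $\|r_t\|\le\bar H\delta_t$, and
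$\sum_{t=2}^T\delta_t$ is exactly the first sum on the right of Eq.~\eqref{eq:main}. So
Eq.~\eqref{eq:almost} proves the theorem with
\[
 C_1=M\bar H+2H^2\kappa^3,\qquad C_3=C_0+C_1\alpha_1\nu,\qquad C_4=HK\kappa^4 .
\]

\emph{Case (b).} Now $b_{1,k}\ge b_{2,k}\ge\cdots$, so $\sum_{t=1}^T\delta_t\le2\delta_1$.
Also $r_1=0$, and for $t\ge2$ we have
$|m_{t-1,k}|\le\max_{s<t}|d_{s,k}|\le H+\sum_{s=1}^{t-1}|d_{s,k}-g_{s,k}|$. Telescoping in
$t$ and using Lemma~\ref{lem}(i),
\begin{align*}
 \sum_{t=1}^T\|r_t\|
 &\le\sum_{k=1}^d\sum_{t=2}^T(b_{t-1,k}-b_{t,k})\,|m_{t-1,k}|\\
 &\le H\delta_1+\sum_{s=1}^T\sum_{k=1}^db_{s,k}\,|d_{s,k}-g_{s,k}|
 \le H\delta_1+\sqrt d\,K\sum_{s=1}^T\omega_s .
\end{align*}
So Eq.~\eqref{eq:almost} proves the theorem with $C_1=0$,
$C_3=C_0+(MH+4H^2\kappa^3)\alpha_1\nu$ and $C_4=(H\kappa^4+M\sqrt d)K$.
\end{proof}

\section{Proof of Theorem \ref{th:rate}}

\begin{proof}
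Each $\tau_t$ is a deterministic, non-negative lower bound for the effective stepsizes at
time $t$. The left side $\Sigma$ of Eq.~\eqref{eq:main} therefore satisfies
\begin{equation}\label{eq:lower}
 \Sigma\ge\sum_{t=1}^T\tau_t\,\E\|\nabla_t\|^2
 \ge\left(\sum_{t=1}^T\tau_t\right)\min_{t\in\mathcal T}\E\|\nabla_t\|^2 .
\end{equation}
Th.~\ref{th:main} gives $\Sigma=O(S_1(T))$, and the claim follows on dividing by
$\sum_{t=1}^T\tau_t$.
\end{proof}

\section{Proof of Corollary \ref{cor}}

\begin{proof}
Lemma~\ref{lem}(i) and convexity give $\|\alpha_t\Vt\hat m_t\|\le\kappa K\alpha$, so case (b)
of Th.~\ref{th:main} applies. We have $\|\alpha_t\Vt d_t\|^2\le K^2\alpha^2/t$ because
$2b\ge1$, and $\omega_t\le\alpha\bar\gamma/t$ because $a+b\ge1$. Thus
\[
 \Sigma\le C_3+Q_2(1+\ln T),\qquad Q_2:=C_2K^2\alpha^2+C_4\alpha\bar\gamma .
\]
The vector $v_t/(1-\beta_2^t)$ is an average of $d_1^2,\dots,d_t^2$, so Lemma~\ref{lem}(ii)
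gives $\hat v_{t,k}\le\bar H^2+\epsilon$. Hence Eq.~\eqref{eq:lower} holds with each $\tau_t$
replaced by $\alpha T^{-b}/\sqrt{\bar H^2+\epsilon}$. The claim follows with
$Q_1=\sqrt{\bar H^2+\epsilon}/\alpha$ and $Q_3=Q_2+C_3$.
\end{proof}

\end{document}
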